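# A Single-Level Convergence Proof for Multilevel Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Lunk, Scott and Bungert for the sparse training algorithm Multilevel LinBreg, with the same assumptions and constants. The original proof transfers subgradients, Bregman divergences and relative smoothness between two levels. We show that none of these transfers is needed. Executed in place, the algorithm preserves one relation between its primal and dual variables, and one inequality on the full parameter space then covers both kinds of steps. The resulting bound holds for every run, and the gradient estimators need not be unbiased.

## 1 Introduction

Linearized Bregman iterations train sparse neural networks by starting with few non-zero parameters and activating further ones when needed (Bungert et al., 2022). Each step still requires the derivatives with respect to all parameters. To reduce this cost, Lunk et al. (2026) proposed Multilevel LinBreg, which alternates between several *coarse* steps on selected parameter groups and one *fine* step on all of them.

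Their main result, Theorem 4.4, bounds the expected loss under relative smoothness and a Polyak–Łojasiewicz-type inequality, for stochastic coarse gradients and exact fine gradients. Its proof treats the coarse level as a separate optimization problem. It compares two coarse regularizers, shows that subgradients can be restricted and prolongated, and deduces relative smoothness of the coarse loss. It then proves a descent lemma for each level and combines the two through conditional expectations. We are not aware of another proof.

In this paper, we stay on the fine level. A coarse step overwrites some groups of the full parameter vector and leaves the others alone. Since the proximal operator acts group by group, the assumptions on the full loss apply to such a step directly.

We first recall the algorithm and identify its invariant. We then prove the theorem and compare the two arguments. Our contributions are the following:

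- We prove the theorem of Lunk et al. (2026) from one invariant and one inequality, using none of their auxiliary results.
- We obtain it as the expectation of a deterministic estimate, which holds for arbitrary errors in the coarse gradients.
- In an appendix, which the main proof does not use, we extend the estimate to inexact fine gradients.

## 2 Related Work

**Bregman iterations / Mirror descent.** Linearized Bregman iterations are a form of mirror descent (Beck & Teboulle, 2003) that admits non-smooth mirror maps. Our Lemma 4.1 is the standard descent computation under relative smoothness (Bauschke et al., 2017), stated before an update rule is inserted. The Polyak–Łojasiewicz-type condition and the resulting contraction for exact steps are due to Bauschke et al. (2019). For non-smooth regularizers, loss decay in terms of the symmetrized Bregman divergence was shown by Benning et al. (2021) and, with stochastic gradients, by Bungert et al. (2022). Like the latter and Lunk et al. (2026), we absorb the gradient error with Young's inequality. Estimating the loss for arbitrary errors first and averaging afterwards is familiar from inexact gradient descent (Friedlander & Schmidt, 2012).

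**Multilevel optimization.** The proof of Lunk et al. (2026) adapts the analysis of Multilevel Bregman Proximal Gradient Descent by Elshiaty & Petra (2025). That method allows the coarse level its own objective and mirror map, so it calls for separate hypotheses on each level. In Multilevel LinBreg both come from freezing parameters, which is what we exploit.

**Sparse neural networks.** Viewing the training of a subnetwork as a masked update of the full network is common, see Mohtashami et al. (2022) for stochastic gradient descent. The same viewpoint underlies Bregman coordinate descent (Gao et al., 2020). Our individual tools are therefore known. What we add is that this viewpoint makes the multilevel part of the original proof unnecessary.

## 3 Method

Let $\mathcal L\colon\mathbb R^d\to[0,\infty)$ be a differentiable loss and $\mathcal L^\star:=\inf_{\mathbb R^d}\mathcal L$. The parameters are divided into groups $\theta=(\theta_{(1)},\dots,\theta_{(G)})$. Given proper, convex and lower semicontinuous functions $J_\ell$ and $\delta>0$, we set

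$$
J(\theta):=\sum_{\ell=1}^G J_\ell(\theta_{(\ell)}),\qquad J_\delta(\theta):=\frac1{2\delta}\|\theta\|^2+J(\theta).
$$

### 3.1 Linearized Bregman iterations

A linearized Bregman step moves a dual variable $v$ along a negative gradient and recovers the parameters as

$$
\theta=\operatorname{prox}_{\delta J}(\delta v)=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \big\{J_\delta(x)-\langle v,x\rangle\big\}. \tag{1}
$$

We call a pair $(\theta,v)$ *feasible* if it satisfies (1). By optimality, this means $v\in\partial J_\delta(\theta)=\theta/\delta+\partial J(\theta)$. For a feasible pair, the Bregman divergence of $J_\delta$ is

$$
D^v(\theta',\theta):=J_\delta(\theta')-J_\delta(\theta)-\langle v,\theta'-\theta\rangle\ \ge\ \frac1{2\delta}\|\theta'-\theta\|^2,
$$

where the inequality is the strong convexity of $J_\delta$. For two feasible pairs, adding the two divergences gives the symmetrized divergence

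$$
D^{\mathrm{sym}}(\theta',\theta):=D^v(\theta',\theta)+D^{v'}(\theta,\theta')=\langle v'-v,\theta'-\theta\rangle\ \ge\ \frac1\delta\|\theta'-\theta\|^2. \tag{2}
$$

We need no further convex analysis.

### 3.2 The multilevel algorithm on a single level

In iteration $k$, some groups are selected, for instance the non-zero ones. The restriction $R^{(k)}$ extracts these groups, and the prolongation $P^{(k)}=(R^{(k)})^T$ pads with zeros. In particular, $P^{(k)}$ preserves inner products. Let $\hat J^{(k)}$ be the sum of the selected $J_\ell$, and define the coarse loss

$$
\hat{\mathcal L}^{(k)}(\hat\theta):=\mathcal L\big(\theta^{(k)}+P^{(k)}(\hat\theta-R^{(k)}\theta^{(k)})\big).
$$

**Algorithm 1** (Multilevel LinBreg with exact fine gradients). Fix a feasible pair $(\theta^{(0)},v^{(0)})$ and positive step sizes $\tau$ and $\hat\tau^{j,k}$. For $k=0,1,\dots$:

1. Set $\hat\theta^{0,k}=R^{(k)}\theta^{(k)}$ and $\hat v^{0,k}=R^{(k)}v^{(k)}$.
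2. For $j=0,\dots,m-1$, take an estimator $\hat g^{j,k}$ of $\nabla\hat{\mathcal L}^{(k)}(\hat\theta^{j,k})$ and set
$$\hat v^{j+1,k}=\hat v^{j,k}-\hat\tau^{j,k}\hat g^{j,k},\qquad \hat\theta^{j+1,k}=\operatorname{prox}_{\delta\hat J^{(k)}}(\delta\hat v^{j+1,k}).$$
3. Set $\tilde\theta^{(k+1)}=\theta^{(k)}+P^{(k)}(\hat\theta^{m,k}-\hat\theta^{0,k})$ and $\tilde v^{(k+1)}=v^{(k)}+P^{(k)}(\hat v^{m,k}-\hat v^{0,k})$.
4. Set $v^{(k+1)}=\tilde v^{(k+1)}-\tau\nabla\mathcal L(\tilde\theta^{(k+1)})$ and $\theta^{(k+1)}=\operatorname{prox}_{\delta J}(\delta v^{(k+1)})$.

To execute the coarse steps in place, we overwrite the selected groups after every step instead of only after the last one. This produces the pairs

$$
\theta^{j,k}:=\theta^{(k)}+P^{(k)}(\hat\theta^{j,k}-\hat\theta^{0,k}),\qquad v^{j,k}:=v^{(k)}+P^{(k)}(\hat v^{j,k}-\hat v^{0,k}),
$$

which lead from $(\theta^{(k)},v^{(k)})$ at $j=0$ to $(\tilde\theta^{(k+1)},\tilde v^{(k+1)})$ at $j=m$.

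**Proposition 3.1.** *All pairs $(\theta^{j,k},v^{j,k})$ are feasible.*

*Proof.* The minimization in (1) decouples, so feasibility means $\theta_{(\ell)}=\operatorname{prox}_{\delta J_\ell}(\delta v_{(\ell)})$ for every group $\ell$. This holds initially. Every step, coarse or fine, either leaves $(\theta_{(\ell)},v_{(\ell)})$ unchanged or defines the new $\theta_{(\ell)}$ by this very formula. $\square$

## 4 Convergence Analysis

We use the three assumptions of Lunk et al. (2026).

**Assumption 1.** There is $L>0$ such that, for all feasible $(\theta,v)$ and all $\theta'\in\mathbb R^d$,

$$
\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+LD^v(\theta',\theta).
$$

**Assumption 2.** Write $v_\tau^+:=v-\tau\nabla\mathcal L(\theta)$ and $\theta_\tau^+:=\operatorname{prox}_{\delta J}(\delta v_\tau^+)$. There are $\eta>0$ and $\lambda\colon(0,\infty)\to(0,\infty)$ such that, for all feasible $(\theta,v)$ and all $\tau>0$,

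$$
D^{v_\tau^+}(\theta,\theta_\tau^+)\ge\lambda(\tau)D^{v_1^+}(\theta,\theta_1^+),\qquad D^{v_1^+}(\theta,\theta_1^+)\ge\eta\,(\mathcal L(\theta)-\mathcal L^\star).
$$

**Assumption 3.** There is $\sigma>0$ such that the errors $e^{j,k}:=\hat g^{j,k}-\nabla\hat{\mathcal L}^{(k)}(\hat\theta^{j,k})$ satisfy

$$
\mathbb E\big[e^{j,k}\mid\hat\theta^{j,k}\big]=0,\qquad \mathbb E\big[\|e^{j,k}\|^2\mid\hat\theta^{j,k}\big]\le\sigma^2.
$$

From the last assumption we will only use $\mathbb E\|e^{j,k}\|^2\le\sigma^2$. The following inequality handles both kinds of steps.

**Lemma 4.1.** *Under Assumption 1, any feasible pairs $(\theta,v)$ and $(\theta',v')$ and any $0<s\le1/L$ satisfy*

$$
s\big(\mathcal L(\theta')-\mathcal L(\theta)\big)\le\big\langle s\nabla\mathcal L(\theta)+v'-v,\ \theta'-\theta\big\rangle-D^{v'}(\theta,\theta').
$$

*Proof.* Multiply Assumption 1 by $s$ and note that, by (2),
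$$sLD^v(\theta',\theta)\le D^v(\theta',\theta)=\langle v'-v,\theta'-\theta\rangle-D^{v'}(\theta,\theta').\qquad\square$$

The theorem involves the symmetrized divergence of a coarse step, which we abbreviate by

$$
S^{j,k}:=D^{\mathrm{sym}}_{\hat J^{(k)}_\delta}(\hat\theta^{j+1,k},\hat\theta^{j,k})=\big\langle\hat v^{j+1,k}-\hat v^{j,k},\ \hat\theta^{j+1,k}-\hat\theta^{j,k}\big\rangle,
$$

and the rate $r:=\eta\lambda(\tau)/\tau$. The proof shows that $r\le1$, except in the trivial case where every point of $\operatorname{dom}\partial J$ minimizes $\mathcal L$. In that case we take $r\le1$ as understood, as the original statement must too (see Remark 4.3).

**Theorem 4.2** (Lunk et al., 2026, Theorem 4.4). *Suppose that Assumptions 1–3 hold, $\tau\le\frac1L$ and $\hat\tau^{j,k}\le\frac1{4L}$. Then the iterates of Algorithm 1 satisfy*

$$
\mathbb E\big[\mathcal L(\theta^{(k)})-\mathcal L^\star\big]\le(1-r)^k\big(\mathcal L(\theta^{(0)})-\mathcal L^\star\big)+\sum_{i=0}^{k-1}(1-r)^{k-i}\hat\rho_i,
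$$

*where*

$$
\hat\rho_i=\sum_{j=0}^{m-1}\left(\frac{\delta\sigma^2}2\hat\tau^{j,i}-\frac{\mathbb E[S^{j,i}]}{4\hat\tau^{j,i}}\right).
$$

*Proof.* **Fine step.** For any feasible $(\theta,v)$, apply Lemma 4.1 with $(\theta',v')=(\theta_\tau^+,v_\tau^+)$ and $s=\tau$. The inner product vanishes, so Assumption 2 gives

$$
0\le\mathcal L(\theta_\tau^+)-\mathcal L^\star\le(1-r)\big(\mathcal L(\theta)-\mathcal L^\star\big). \tag{3}
$$

In particular, $r\le1$ if $\mathcal L(\theta)>\mathcal L^\star$ for some $\theta\in\operatorname{dom}\partial J$.

**Coarse step.** Fix $j,k$ and drop these indices from $P,R,\hat g,e,S$. Put $t=\hat\tau^{j,k}$ and $h=\hat\theta^{j+1,k}-\hat\theta^{j,k}$. The pairs $(\theta,v)=(\theta^{j,k},v^{j,k})$ and $(\theta',v')=(\theta^{j+1,k},v^{j+1,k})$ are feasible by Proposition 3.1. By their definition and the chain rule,

$$
\theta'-\theta=Ph,\qquad v'-v=-tP\hat g,\qquad R\nabla\mathcal L(\theta)=\hat g-e.
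$$

Hence (2) reads $S=-t\langle\hat g,h\rangle\ge\|h\|^2/\delta$. Lemma 4.1 with $s=4t$ and Young's inequality yield

$$
\begin{aligned}
4t\big(\mathcal L(\theta')-\mathcal L(\theta)\big)&\le\langle4t(\hat g-e)-t\hat g,\ h\rangle=-3S-4t\langle e,h\rangle\\
&\le-3S+\tfrac2\delta\|h\|^2+2\delta t^2\|e\|^2\le2\delta t^2\|e\|^2-S.
\end{aligned}
$$

**Summation.** Let $F_k:=\mathcal L(\theta^{(k)})-\mathcal L^\star$. Dividing by $4t$ and summing over $j$, we obtain

$$
0\le\mathcal L(\tilde\theta^{(k+1)})-\mathcal L^\star\le F_k+\rho_k,\qquad\rho_k:=\sum_{j=0}^{m-1}\left(\frac{\delta\hat\tau^{j,k}}2\|e^{j,k}\|^2-\frac{S^{j,k}}{4\hat\tau^{j,k}}\right). \tag{4}
$$

Now (3) at the feasible pair $(\tilde\theta^{(k+1)},\tilde v^{(k+1)})$ gives $F_{k+1}\le(1-r)(F_k+\rho_k)$, and therefore

$$
F_k\le(1-r)^kF_0+\sum_{i=0}^{k-1}(1-r)^{k-i}\rho_i. \tag{5}
$$

Since $\mathbb E\|e^{j,k}\|^2\le\sigma^2$, the recursion and (4) show inductively that the non-negative variables $F_k$ and $S^{j,k}$ are integrable. The same bound gives $\mathbb E[\rho_i]\le\hat\rho_i$. Taking the expectation of (5) finishes the proof. $\square$

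**Remark 4.3.** The convention on $r$ in the trivial case cannot be dropped. There, $\nabla\mathcal L$ vanishes on $\operatorname{dom}\partial J$, and Assumption 2 holds for every $\eta$. With exact coarse gradients the iterates never move. The bound for $k=1$ then reads $0\le(1-r)\frac{\delta\sigma^2}2\sum_j\hat\tau^{j,0}$, which is false for $r>1$. That a contraction like (3) forces $r\le1$ is also noted by Elshiaty & Petra (2025, Lemma 2.5).

We also recover convergence for vanishing coarse step sizes.

**Corollary 4.4** (Lunk et al., 2026, Corollary 4.5). *If in addition $\max_j\hat\tau^{j,k}\to0$ as $k\to\infty$, then $\mathbb E[\mathcal L(\theta^{(k)})]\to\mathcal L^\star$.*

*Proof.* The numbers $a_k:=\mathbb E[F_k]\ge0$ satisfy $a_{k+1}\le(1-r)a_k+\frac{m\delta\sigma^2}{2}\max_j\hat\tau^{j,k}$. Hence they are bounded and $\limsup a_k\le(1-r)\limsup a_k$, which forces $a_k\to0$. $\square$

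The following table shows what has become of each part of the original proof.

| Lunk et al. (2026) | This paper |
|---|---|
| Comparison of two coarse regularizers (start of Appendix A) | Not needed |
| Restriction of subgradients by the subdifferential chain rule (Proposition 3.1) | Not needed |
| Prolongation of subgradients (Proposition 3.2) | The invariant of our Proposition 3.1 |
| Relative smoothness of the coarse loss (Lemma A.1) | Not needed |
| Separate descent lemmas on two spaces (Lemmas 4.1 and 4.2) | Our Lemma 4.1 at $s=\tau$ and $s=4\hat\tau^{j,k}$ |
| Conditioning and the tower property in the inner and outer loops | One expectation at the end |

The shorter argument also gives more. Estimate (5) does not use Assumption 3, so it holds for every run and every sequence of errors. The theorem thus remains true for biased or correlated estimators with mean squared error at most $\sigma^2$. Moreover, the two step size restrictions turn out to be the same condition $s\le1/L$, and the endpoint $\tau=1/L$ is allowed.

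## 5 Conclusion and Outlook

We proved the convergence theorem for Multilevel LinBreg without analyzing a coarse optimization problem. Separability of the regularizer keeps every intermediate pair feasible, and one inequality for feasible pairs gives the bound with its original constants. Appendix A extends the bound to errors on the fine level, but it does not give convergence to $\mathcal L^\star$ when their variance stays fixed. It would be interesting to see whether the results of Fatkhullin & He (2024) for that regime extend to non-differentiable mirror maps.

## A Convergence in the case of inexact fine gradients

Lunk et al. (2026) leave gradient errors on the fine level for future work. Such errors add one term to (5) and leave the rate $r$ unchanged. The following is a Bregman version of the estimate of Friedlander & Schmidt (2012) for gradient descent with errors.

**Proposition A.1.** *Let Assumptions 1 and 2 hold, with step sizes and $r$ as in Theorem 4.2. If step 4 of Algorithm 1 uses $\nabla\mathcal L(\tilde\theta^{(k+1)})+e^{(k)}$ in place of the gradient, then every run satisfies*

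$$
F_k\le(1-r)^kF_0+\sum_{i=0}^{k-1}(1-r)^{k-i}\rho_i+\frac{\delta\tau}2\sum_{i=0}^{k-1}(1-r)^{k-1-i}\|e^{(i)}\|^2.
$$

*Proof.* Proposition 3.1 and (4) are unaffected. Consider a fine step from $(\theta,v)$ to $(\theta',v')$ with error $e$, so that $v'=v_\tau^+-\tau e$. Assumption 1 and $\tau L\le1$ give

$$
\begin{aligned}
\tau\big(\mathcal L(\theta')-\mathcal L(\theta)\big)&\le\tau\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+D^v(\theta',\theta)\\
&=D^{v_\tau^+}(\theta',\theta_\tau^+)-D^{v_\tau^+}(\theta,\theta_\tau^+).
\end{aligned}
$$

The equality is the three-point identity of Chen & Teboulle (1993): both sides equal $J_\delta(\theta')-J_\delta(\theta)-\langle v_\tau^+,\theta'-\theta\rangle$. By (2) and strong convexity,

$$
\begin{aligned}
D^{v_\tau^+}(\theta',\theta_\tau^+)&=-\tau\langle e,\theta'-\theta_\tau^+\rangle-D^{v'}(\theta_\tau^+,\theta')\\
&\le\tau\|e\|\,\|\theta'-\theta_\tau^+\|-\frac1{2\delta}\|\theta'-\theta_\tau^+\|^2\le\frac{\delta\tau^2}2\|e\|^2.
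\end{aligned}
$$

Together with Assumption 2 and (4), this yields $F_{k+1}\le(1-r)(F_k+\rho_k)+\frac{\delta\tau}2\|e^{(k)}\|^2$. The claim follows by induction. $\square$

In particular, the proof of Corollary 4.4 still applies if $\mathbb E\|e^{(k)}\|^2\to0$.
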